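# Constant rank up to an Osgood error: two constraint qualifications for infinitely many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Haeser, Schuverdt and Silva showed that a finite nonlinear program is qualified, and has a local error bound, when one specific family of gradients has locally constant rank (CRSC). We extend this theorem to constraints $G(x)\in K$, where $G$ is a $C^1$ map between arbitrary Banach spaces and $K$ is closed and convex. We assume a Hoffman-type estimate for the linearization at the reference point, which is automatic for finite programs. Constant rank is replaced by the requirement that certain linearized cones do not collapse at nearby points. This requirement may fail by an Osgood function of the constraint residual, and we still obtain an error bound, Abadie's condition and Lagrange multipliers. The result is false for every modulus that is not Osgood. For equations with Lipschitz derivative, our condition is also necessary for the error bound. Its error-free version coincides with CRSC for finite programs, makes approximate KKT points KKT, and is equivalent to an error bound that is uniform over an explicit family of right-hand sides. No complemented subspaces, bases, reflexivity or compactness are needed.

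## 1 Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad G(x)\in K, \tag{P}$$

where $X,Y$ are real Banach spaces, $f:X\to\mathbb R$ and $G:X\to Y$ are continuously Fréchet differentiable, and $K\subset Y$ is closed and convex. We fix a point $\bar x$ of the feasible set $F$ and write $\bar k=G(\bar x)$ and $A=G'(\bar x)$. All statements are local. Balls $B(x,r)$ are closed. For a closed convex set $C$ and $k\in C$, $T_C(k)$ is the closure of $\operatorname{cone}(C-k)$ and $N_C(k)$ is its polar.

A point $x\in F$ is *KKT* if $f'(x)+G'(x)^*\lambda=0$ for some $\lambda\in N_K(G(x))$. A *constraint qualification* (CQ) is a property of the constraints that forces local minimizers to be KKT. *Abadie's condition* at $x$ says that every $d$ with $G'(x)d\in T_K(G(x))$ is tangent to $F$ at $x$. An *error bound* holds at $\bar x$ if, for some $\alpha>0$,

$$\operatorname{dist}(x,F)\le\alpha\operatorname{dist}(G(x),K)\quad\text{for all }x\text{ near }\bar x.$$

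We call (P) a *finite program* if $X$ is the Euclidean space $\mathbb R^n$ and the constraints are $g(x)=0\in\mathbb R^m$ and $c_j(x)\le0$, $j=1,\dots,p$. In this case, consider the cone generated by the vectors $\pm\nabla g_i(\bar x)$ and the gradients of the active inequalities. Let $\mathcal J_-$ be the set of active indexes $j$ for which $-\nabla c_j(\bar x)$ lies in this cone, and put $E=(g,(c_j)_{j\in\mathcal J_-})$. The *constant rank of the subspace component* condition (CRSC) asks that $E'$ have constant rank near $\bar x$.

Andreani, Haeser, Schuverdt and Silva [3] introduced CRSC as a common relaxation of the Mangasarian–Fromovitz condition and of the constant rank conditions that began with Janin [15]. They proved that under CRSC approximate KKT points are KKT [3, Theorems 3.1 and 4.1] and that, for twice differentiable data, an error bound holds [3, Theorem 5.4]. This is the result that we improve.

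In finite dimensions it has been refined several times. The smoothness assumption was reduced in [12, 18]. Andreani, da Rosa and Secchin [1] require constant rank only along a manifold. A version for reducible cones, based on a minimal face, appears in [2], and parametric error bounds under a stronger CQ are proved in [19]. Cone continuity [4] is the weakest condition under which approximate KKT points are always KKT. The error bound itself can be characterized by the possibility of decreasing the infeasibility at a uniform rate; see [5, 16].

Less is known about rank conditions for infinitely many constraints. Blot [8] obtains multipliers for equations from a rank theorem that needs a complemented kernel and range. Bednarczuk, Leśniewski and Rutkowski use such a rank theorem to treat inequalities, under hypotheses on Schauder bases [6] or a Mangasarian–Fromovitz-type condition [7]. Closest to our work is that of Börgens, Kanzow, Mehlitz and Wachsmuth [10, Section 6]. For equations, they avoid complements by bounding the reduced minimum modulus of $G'$ from below, and they relate this bound to gaps between subspaces. They conclude that approximate KKT points are KKT. Their passage to local minimizers uses reflexivity and weak sequential continuity assumptions [10, Proposition 3.3].

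CRSC cannot simply be transcribed to infinite systems. For $x\in\mathbb R$, consider

$$t^2x+tx^2\le0,\qquad t\in[0,1].$$

At $\bar x=0$ we have $\mathcal J_-=\{0\}$, and the corresponding gradient vanishes identically, so its rank is constant. The linearized system even has an error bound. Yet $F=\{0\}$, and the origin is not KKT for $f(x)=x$.

We therefore work with cones instead of ranks. Given a closed convex set $\Phi$ with $\bar k\in\Phi\subset K$, define

$$\mathcal F(y,k)=\{d\in X\mid G'(y)d\in T_\Phi(k)\},\qquad y\in X,\ k\in\Phi .$$

**Definition 1.1.** *The set $\Phi$ is a* Hoffman subset *of $K$ at $\bar x$, with constant $h>0$, if for all $k\in\Phi$ near $\bar k$,*

$$\operatorname{dist}(d,\mathcal F(\bar x,k))\le h\operatorname{dist}(Ad,T_K(k))\quad\text{for all }d\in X. \tag{1}$$

This involves $G$ only through $\bar k$ and $A$. For a finite program, $\Phi=K$ is a Hoffman subset by Hoffman's lemma [13]. For $K=\{0\}$, (1) says that $A$ has closed range. The freedom to take $\Phi\ne K$ plays the role of $\mathcal J_-$ in [3] and of the minimal face in [2].

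A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *Osgood* if $\int_0^1dt/\omega(t)=\infty$. Examples near zero are $Ct$ and $Ct\log(1/t)$.

**Definition 1.2.** *The* approximately persistent linearized cone *condition (APLC) holds at $\bar x$ if there are a Hoffman subset $\Phi$, a number $\theta\in[0,1)$ and an Osgood modulus $\omega$ with the following property. For all $(y,k)\in X\times\Phi$ near $(\bar x,\bar k)$ and all $d\in\mathcal F(\bar x,k)$, some $v\in X$ satisfies*

$$\|v-d\|\le\theta\|d\|,\qquad \operatorname{dist}(G'(y)v,T_\Phi(k))\le\omega(\|G(y)-k\|)\,\|d\|. \tag{2}$$

*The* persistent linearized cone *condition (PLC) holds if $v$ can always be taken in $\mathcal F(y,k)$.*

Thus PLC asks that a one-sided gap, in the sense of Kato [17], stay below one. It assumes no bound on multipliers or Hoffman constants at points other than $\bar x$.

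Our main result, Theorem 3.1, says that APLC implies an error bound. It extends the CRSC theorem in two ways: the spaces and the convex set are arbitrary, and the rank may jump. We do not claim to weaken cone continuity or the constant positive generator condition of [3], neither of which implies an error bound.

Section 2 proves a general criterion for error bounds. Section 3 derives the main theorem and shows that its thresholds are sharp. Section 4 compares the new conditions with CRSC and other CQs. Section 5 treats converse results, perturbations and approximate KKT sequences.

## 2 Directions of controlled infeasibility

The usual proof of an error bound starts at an infeasible point and decreases its infeasibility. We start at a feasible point and move toward the infeasible one, controlling only how fast the infeasibility grows. Osgood's condition keeps it arbitrarily small, as in his uniqueness theorem for differential equations [20]. Errors proportional to the residual are also familiar from Zehnder's implicit function theorems [22].

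Following Ioffe [14], we carry out the argument with Ekeland's principle [11]: *if $W$ is continuous and bounded below on a complete metric space, then for each point $u_0$ and each $\eta>0$ there is $u$ such that $W(u)\le W(u_0)$ and $W(u')\ge W(u)-\eta\operatorname{dist}(u,u')$ for all $u'$.*

Write

$$[p,u]_+=\lim_{t\downarrow0}\frac{\|p+tu\|-\|p\|}{t}.$$

This function is sublinear and $1$-Lipschitz in $u$, and $[p,u]_+\le\|p+u\|-\|p\|\le\|u\|$.

In this section $P:X\to Y$ is $C^1$, $L:X\to Y$ is bounded and linear, $\Phi\subset K$ is closed and convex, and $U=B(\bar x,8\rho)$ with $\rho>0$.

**Definition 2.1.** *The map $P$ has* controlled infeasibility *on $U$, relative to $\Phi$ and $L$, with constants $a>0$ and $\theta\in[0,1)$, if there are $M,\delta_0>0$ and an Osgood modulus $\omega$ such that the following holds. Whenever $y\in U$, $k\in\Phi$, $\|P(y)-k\|<\delta_0$ and $d\in X$, there are $v\in X$ and $w\in T_\Phi(k)$ with $\|w\|\le M\|d\|$ and*

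$$\|v-d\|\le a\operatorname{dist}(Ld,T_K(k))+\theta\|d\|, \tag{3}$$

$$[P(y)-k,\;P'(y)v-w]_+\le\omega(\|P(y)-k\|)\,\|d\|. \tag{4}$$

**Theorem 2.2.** *Let $P$ be as in Definition 2.1. Suppose that $\|P'(y)-L\|\le\varepsilon$ on $U$, that $q:=\theta+a\varepsilon<1$, and that $P(z)\in\Phi$ for some $z\in B(\bar x,\rho)$. Then*

$$\operatorname{dist}(x,P^{-1}(\Phi))\le\frac{a}{1-q}\operatorname{dist}(P(x),K)\quad\text{for all }x\in B(\bar x,\rho).$$

*Proof.* Put $\alpha=a/(1-q)$ and $\varphi(x)=\operatorname{dist}(P(x),K)$.

*Step 1.* We claim that for each $x\in B(\bar x,3\rho)$ and $\delta>0$ there is $y$ with

$$\|y-x\|\le\alpha\varphi(x)+\delta,\qquad\operatorname{dist}(P(y),\Phi)\le\delta. \tag{5}$$

Fix $\tau\in(0,\delta_0)$. By Osgood's condition and monotone convergence, there is $s>0$ such that the $C^1$ function

$$\Omega(t)=\frac{\tau}{4\rho}\int_0^t\frac{du}{\omega(u)+s}$$

satisfies $\Omega(\tau)>4\rho$. On $U\times\Phi$, with the sum metric, let

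$$W(y,k)=\|y-x\|+\Omega(\|P(y)-k\|).$$

Apply Ekeland's principle from the point $(z,P(z))$ with $\eta=\tau/C$, where $C=4\rho(2+a\|L\|+M)$. The resulting pair $(y,k)$ satisfies $W(y,k)\le\|z-x\|\le4\rho$. Hence

$$r:=\|x-y\|\le4\rho,\qquad e:=\|P(y)-k\|<\tau,$$

and $y$ is an interior point of $U$.

Let $d=x-y$. Since $K-k\subset T_K(k)$, the mean value inequality gives

$$\operatorname{dist}(Ld,T_K(k))\le\operatorname{dist}(k+Ld,K)\le\varphi(x)+e+\varepsilon r.$$

Take $v,w$ from Definition 2.1. Then $\|v\|+\|w\|\le C$, and (3) gives

$$[y-x,v]_+\le\|v-d\|-r\le a(\varphi(x)+\tau)-(1-q)r. \tag{6}$$

If $w'\in\operatorname{cone}(\Phi-k)$, then $(y+tv,k+tw')\in U\times\Phi$ for small $t>0$. Insert this pair in Ekeland's inequality, divide by $t$ and let $t\downarrow0$:

$$-\eta(\|v\|+\|w'\|)\le[y-x,v]_++\Omega'(e)\,[P(y)-k,P'(y)v-w']_+ .$$

By continuity this also holds for $w'=w$. The left side is then at least $-\tau$. By (4), the last term is at most $\tau r/(4\rho)\le\tau$. Together with (6), this gives

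$$(1-q)r\le a\varphi(x)+(a+2)\tau.$$

Taking $\tau$ small enough proves (5).

*Step 2.* Let $x\in B(\bar x,\rho)$. If $\alpha\varphi(x)\ge2\rho$, the point $z$ proves the estimate. Otherwise take $0<\gamma<2\rho-\alpha\varphi(x)$ and numbers $\delta_j>0$, $j\ge1$, with $(1+\alpha)\sum_j\delta_j\le\gamma$.

Set $x_0=x$, and obtain $x_j$ from $x_{j-1}$ by (5) with $\delta=\delta_j$. As $\Phi\subset K$, we have $\varphi(x_j)\le\delta_j$ for $j\ge1$. The total length of the steps is therefore at most $\alpha\varphi(x)+\gamma<2\rho$. So the iterates stay in $B(\bar x,3\rho)$, the construction can be continued, and the sequence converges. Its limit lies in $P^{-1}(\Phi)$, within $\alpha\varphi(x)+\gamma$ of $x$. Let $\gamma\downarrow0$. $\square$

For converse statements we need a version of the familiar fact that error bounds pass to linearizations. We use the elementary formula

$$\operatorname{dist}(k+tu,K)=t\operatorname{dist}(u,T_K(k))+o(t)\qquad(k\in K,\ t\downarrow0). \tag{7}$$

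**Lemma 2.3.** *Suppose that $P(y)=k\in\Phi$ and that $\operatorname{dist}(x,P^{-1}(\Phi))\le\alpha\operatorname{dist}(P(x),K)$ for $x$ near $y$. Then, for every $d\in X$,*

$$\operatorname{dist}\big(d,\{v\mid P'(y)v\in T_\Phi(k)\}\big)\le\alpha\operatorname{dist}(P'(y)d,T_K(k)).$$

*Proof.* Put $r(d)=\operatorname{dist}(P'(y)d,T_K(k))$. By (7) and the assumed bound at $y+td$, there are vectors $v_t$ with

$$P(y+tv_t)\in\Phi,\qquad\|v_t-d\|\le\alpha r(d)+o(1).$$

They are bounded and $(P(y+tv_t)-k)/t\in T_\Phi(k)$, so $\operatorname{dist}(P'(y)v_t,T_\Phi(k))\to0$.

Thus, for every $d$ and $\delta>0$, some $v$ satisfies $\|v-d\|\le\alpha r(d)+\delta$ and $\operatorname{dist}(P'(y)v,T_\Phi(k))\le\delta$. Since $T_\Phi(k)$ is closed and contained in $T_K(k)$, the successive corrections of Step 2 above finish the proof. $\square$

The criterion loses nothing. The necessity part below is the usual descent argument.

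**Corollary 2.4.** *An error bound holds at $\bar x$ if and only if $G$ has controlled infeasibility, relative to $K$ and $A$, on some ball around $\bar x$.*

*Proof.* Sufficiency follows from Theorem 2.2 after shrinking the ball.

Conversely, let the error bound hold with constant $\alpha$. Fix $\beta>\alpha$ and $\varepsilon=1/(8\beta)$. Choose $\rho,\delta_0$ so that the error bound and $\|G'-A\|\le\varepsilon$ hold on $B(\bar x,8\rho+\beta\delta_0)$. Given $y,k$ as in Definition 2.1 and $d\neq0$, put

$$e=\|G(y)-k\|,\qquad s=\operatorname{dist}(Ad,T_K(k))+2\varepsilon\|d\|.$$

If $e=0$, Lemma 2.3 gives $v$ with $\|v-d\|\le\beta s$ and $w:=G'(y)v\in T_K(k)$.

If $e>0$, take $p\in F$ with $\|p-y\|\le\beta e$, and set $v_1=(p-y)/e$ and $w_1=(G(p)-k)/e\in T_K(k)$. These vectors are uniformly bounded, and

$$[G(y)-k,G'(y)v_1-w_1]_+\le\frac{\|G(y)+G'(y)(p-y)-G(p)\|-e}{e}\le2\varepsilon\beta-1\le-\tfrac12 .$$

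Choose $w_0\in T_K(k)$ with $\|G'(y)d-w_0\|\le s$, and let $(v,w)=(d,w_0)+2s(v_1,w_1)$.

In both cases the left side of (4) is nonpositive, and (3) holds with $a=2\beta$ and $\theta=1/2$. Since $s\le(\|A\|+2\varepsilon)\|d\|$, the ratio $\|w\|/\|d\|$ is uniformly bounded. $\square$

## 3 Persistent linearized cones

We can now prove the main theorem.

**Theorem 3.1.** *Let APLC hold at $\bar x$ with data $\Phi,h,\theta,\omega$. For every $\alpha>h(1+\theta)/(1-\theta)$ there is $\rho>0$ such that*

$$\operatorname{dist}(x,F)\le\operatorname{dist}(x,G^{-1}(\Phi))\le\alpha\operatorname{dist}(G(x),K)\quad\text{for all }x\in B(\bar x,\rho). \tag{8}$$

*In particular, $F$ and $G^{-1}(\Phi)$ coincide near $\bar x$.*

*Proof.* Choose $h'>h$ and $\varepsilon>0$ so that $a=(1+\theta)h'$ satisfies

$$\theta+a\varepsilon<1,\qquad a/(1-\theta-a\varepsilon)\le\alpha.$$

Take $\rho,\delta_0$ so small that $\|G'-A\|\le\varepsilon$ on $U=B(\bar x,8\rho)$, and that (1) and (2) apply to all $(y,k)\in U\times\Phi$ with $\|G(y)-k\|<\delta_0$.

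Fix such a pair and $d\in X$. Since $\mathcal F(\bar x,k)$ is closed, (1) gives $d_1\in\mathcal F(\bar x,k)$ with $\|d-d_1\|\le h'\operatorname{dist}(Ad,T_K(k))$. In particular $\|d_1\|\le C\|d\|$, where $C=1+h'\|A\|$. Let $v$ be given by (2) for $d_1$. Then

$$\|v-d\|\le\theta\|d_1\|+\|d_1-d\|\le\theta\|d\|+a\operatorname{dist}(Ad,T_K(k)).$$

Choose $w\in T_\Phi(k)$ with $\|G'(y)v-w\|\le2\operatorname{dist}(G'(y)v,T_\Phi(k))$. Then (4) holds with the Osgood modulus $2C\omega$, and

$$\|w\|\le3\|G'(y)v\|\le6C(\|A\|+\varepsilon)\|d\|.$$

Apply Theorem 2.2 with $P=G$, $L=A$ and $z=\bar x$. $\square$

The last assertion extends [3, Lemma 5.2], by which the constraints in $\mathcal J_-$ are locally equalities. Multipliers follow from a standard Hahn–Banach argument.

**Lemma 3.2.** *Let $L:X\to Y$ be bounded and linear, $T\subset Y$ a closed convex cone, $\xi\in X^*$ and $\kappa\ge0$. If $\langle\xi,d\rangle\le\kappa\operatorname{dist}(Ld,T)$ for all $d$, then $\xi=L^*\lambda$ for some $\lambda\in T^\circ$ with $\|\lambda\|\le\kappa$.*

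*Proof.* The functional $\xi$ vanishes on $\ker L$. Hence $Ld\mapsto\langle\xi,d\rangle$ is well defined on the range of $L$, and it is dominated by the sublinear function $\kappa\operatorname{dist}(\cdot,T)$. Any dominated linear extension $\lambda$ has the required properties. $\square$

**Corollary 3.3.** *Let APLC hold at $\bar x$, and let $\alpha$ be as in Theorem 3.1. Every feasible $x$ near $\bar x$ satisfies Abadie's condition. If such an $x$ is a local minimizer, it is KKT with a multiplier of norm at most $\alpha\|f'(x)\|$. In particular, APLC and PLC are constraint qualifications.*

*Proof.* Let $r(d)=\operatorname{dist}(G'(x)d,T_K(G(x)))$. By (7) and (8), there are $v_t$ with $x+tv_t\in F$ and $\|v_t-d\|\le\alpha r(d)+o(1)$. For $r(d)=0$ this is Abadie's condition.

At a local minimizer, $f'(x)v_t\ge-o(1)$. Hence $-f'(x)d\le\alpha\|f'(x)\|\,r(d)$ for all $d$, and Lemma 3.2 applies. $\square$

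Neither threshold in Definition 1.2 can be relaxed. With $\theta=1$, condition (2) is always met by $v=0$, even for the constraint $x^2=0$. For the modulus we have the following.

**Proposition 3.4.** *Let $\omega$ be any modulus that is not Osgood. There is a $C^1$ equation in one real variable that satisfies (1) and (2) at $0$, with this $\omega$ and $\theta=0$, for which the error bound fails and $0$ is a local minimizer of $f(x)=x$ that is not KKT.*

*Proof.* Define $G\ge0$ near $0$ by $\int_0^{G(x)}dt/\omega(t)=|x|$. Then $|G'|=\omega(G)$ away from $0$, so $G$ is $C^1$ with $G(0)=G'(0)=0$. Take $K=\Phi=\{0\}$. Condition (1) is trivial, and (2) holds with $v=d$.

The origin is an isolated feasible point and $G(x)=o(|x|)$, so there is no error bound. Since $G'(0)=0$, there is no multiplier. $\square$

## 4 Relation with other constraint qualifications

We first put the new conditions in a form that resembles CRSC. Let $Z$ be a Banach space and $\mathcal T$ any index set. Consider

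$$g(x)=0,\qquad c_t(x)\le0,\quad t\in\mathcal T,$$

where $g:X\to Z$ and $c=(c_t):X\to\ell^\infty(\mathcal T)$ are $C^1$. Here $G=(g,c)$, $K=\{0\}\times\ell^\infty_-(\mathcal T)$, and products carry the maximum norm.

Let $\mathcal T=\mathcal T_-\cup\mathcal T_+$ be a partition with $c_t(\bar x)=0$ on $\mathcal T_-$. Put

$$E=(g,(c_t)_{t\in\mathcal T_-}),\qquad N=\ker E'(\bar x),\qquad\Phi_-=\{k\in K\mid k_t=0,\ t\in\mathcal T_-\}.$$

We make two assumptions at the point $\bar x$ alone.

- **(S1)** For some $\kappa>0$ and all $d$, $\ \operatorname{dist}(d,N)\le\kappa\max\{\|g'(\bar x)d\|,\ \sup_{t\in\mathcal T_-}c_t'(\bar x)d\}$.
- **(S2)** For some $\bar d\in N$, $\ \sup_{t\in\mathcal T_+}\big(c_t(\bar x)+c_t'(\bar x)\bar d\big)<0$.

**Theorem 4.1.** *Assume (S1) and (S2). Let $\theta\in[0,1)$, and let $\omega$ be an Osgood modulus or the zero function. Suppose that for all $y$ near $\bar x$ and all $d\in N$ there is $v$ with*

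$$\|v-d\|\le\theta\|d\|,\qquad\|E'(y)v\|\le\omega(\|E(y)\|)\,\|d\|. \tag{9}$$

*Then APLC holds with $\Phi_-$. If $\omega=0$, then PLC holds with $\Phi_-$.*

*Proof.* We first improve the constant $\theta$ in (9). Let

$$\eta(y)=2\kappa\big(\omega(\|E(y)\|)+2\|E'(y)-E'(\bar x)\|\big),$$

which tends to $0$ as $y\to\bar x$. For $d,v$ as in (9),

$$\|E'(\bar x)(d-v)\|=\|E'(\bar x)v\|\le\eta(y)\|d\|/(2\kappa).$$

By (S1) there is $d_1\in N$ with $\|d-v-d_1\|\le\eta(y)\|d\|$. For $y$ near $\bar x$ we have $\|d_1\|\le\theta_1\|d\|$, where $\theta_1=(1+\theta)/2$. Repeat the construction with $d_1$, and so on, and sum the resulting vectors $v$. The series converges to a vector $\hat d$ with

$$\|\hat d-d\|\le\frac{\eta(y)}{1-\theta_1}\|d\|,\qquad\|E'(y)\hat d\|\le\frac{\omega(\|E(y)\|)}{1-\theta_1}\|d\|. \tag{10}$$

Next let $Q=\ell^\infty_-(\mathcal T_+)$, and denote components in $\mathcal T_+$ by a subscript $+$. For $k\in\Phi_-$,

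$$T_{\Phi_-}(k)=\{0\}\times\{0\}\times T_Q(k_+),\qquad T_K(k)=\{0\}\times\ell^\infty_-(\mathcal T_-)\times T_Q(k_+).$$

By (S2), there is $\sigma>0$ such that $B(c_+'(\bar x)\bar d,2\sigma)\subset Q-k_+\subset T_Q(k_+)$ for $k$ near $\bar k$. Consequently, if $\|u_0-c_+'(\bar x)\bar d\|\le\sigma$ and $s=\operatorname{dist}(u,T_Q(k_+))$, then

$$u+(2s/\sigma)u_0\in T_Q(k_+). \tag{11}$$

To see this, write $u$ as an element of the cone plus a vector of norm at most $2s$.

We now check (1). Let $r=\operatorname{dist}(Ad,T_K(k))$. By (S1) there is $d'\in N$ with $\|d-d'\|\le2\kappa r$. Then $s=\operatorname{dist}(c_+'(\bar x)d',T_Q(k_+))\le(1+2\kappa\|A\|)r$. By (11), $d'+(2s/\sigma)\bar d\in\mathcal F(\bar x,k)$. Thus $\Phi_-$ is a Hoffman subset.

Finally, let $d\in\mathcal F(\bar x,k)\subset N$. Let $\hat d$ and $\tilde d$ be given by (10) for $d$ and $\bar d$, respectively. As $y\to\bar x$, we have $c_+'(y)\tilde d\to c_+'(\bar x)\bar d$ and, uniformly in $k$ and $d$,

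$$s:=\operatorname{dist}(c_+'(y)\hat d,T_Q(k_+))\le\|c_+'(y)\hat d-c_+'(\bar x)d\|=o(1)\|d\|.$$

Put $v=\hat d+(2s/\sigma)\tilde d$. Then $\|v-d\|=o(1)\|d\|$. By (10) and (11), for some constant $C$,

$$\operatorname{dist}(G'(y)v,T_{\Phi_-}(k))=\|E'(y)v\|\le C\omega(\|E(y)\|)\|d\|.$$

Since $\|E(y)\|\le\|G(y)-k\|$, this proves (2). $\square$

For a finite program, (S1) and (S2) always hold with $\mathcal T_-=\mathcal J_-$; compare [3, Lemmas 4.4 and 5.1]. Indeed, every linearized feasible direction lies in $N$, and by Farkas' lemma each active $j\notin\mathcal J_-$ admits such a direction with $c_j'(\bar x)d<0$. A small multiple of the sum of these directions gives (S2).

Next, add the relations that define $\mathcal J_-$. Testing the sum on $\bar d$ shows that no other inequality occurs in it. We obtain $\bar\lambda$ with

$$E'(\bar x)^T\bar\lambda=0,\qquad\bar\lambda_j>0\quad(j\in\mathcal J_-). \tag{12}$$

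So the linear system on the right of (S1) has solution set $N$, and Hoffman's lemma gives (S1).

**Theorem 4.2.** *Consider a finite program. Let $r=\operatorname{rank}E'(\bar x)$, and let $\sigma_{r+1}(y)$ be the $(r+1)$-th largest singular value of $E'(y)$, taken as zero if there is none.*

1. *If $\sigma_{r+1}(y)\le\omega(\|E(y)\|)$ near $\bar x$ for an Osgood modulus $\omega$, then APLC holds at $\bar x$.*
2. *PLC holds at $\bar x$ if and only if CRSC does.*

*Proof.* Consider the orthogonal projector onto the span of the eigenvectors for the $n-r$ smallest eigenvalues of $E'(y)^TE'(y)$. As $y\to\bar x$, it converges to the projector onto $N$. The image $v$ of $d\in N$ satisfies $\|E'(y)v\|_2\le\sigma_{r+1}(y)\|d\|$. Theorem 4.1 now gives item 1. It also shows that CRSC, which means $\sigma_{r+1}=0$ near $\bar x$, implies PLC.

Conversely, let PLC hold with some $\Phi$. The affine map $x\mapsto\bar k+A(x-\bar x)$ satisfies PLC with the same $\Phi$. For small $t>0$, the point $k=\bar k+tA\bar d$ lies in $K$, and hence in $\Phi$ by Theorem 3.1 applied to this map. Fix such a $k$ close to $\bar k$. Its active inequalities are exactly those in $\mathcal J_-$, so (1) gives $N\subset\mathcal F(\bar x,k)$. By PLC, for $y$ near $\bar x$, every $d\in N$ admits $v$ with

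$$\|v-d\|\le\theta\|d\|,\qquad g'(y)v=0,\qquad c_j'(y)v\le0\quad(j\in\mathcal J_-). \tag{13}$$

Let $\Pi$ be the orthogonal projector onto $N^\perp$, and let $\Lambda(y)=\ker(\Pi E'(y)^T)$. Near $\bar x$, the map $\Pi E'(y)^T$ is onto $N^\perp$. Hence $\Lambda(y)$ has codimension $r$ and contains a vector close to $\bar\lambda$. By (12), the vectors of $\Lambda(y)$ with positive entries on $\mathcal J_-$ form a nonempty relatively open set, so they span $\Lambda(y)$.

For such a vector $\lambda$, apply (13) to $d=E'(y)^T\lambda\in N$:

$$(1-\theta)\|d\|^2\le\langle d,v\rangle=\langle\lambda,E'(y)v\rangle\le0 .$$

Thus $E'(y)^T$ vanishes on $\Lambda(y)$, and $\operatorname{rank}E'(y)\le r$. The opposite inequality holds near $\bar x$ by continuity. $\square$

For Lipschitz gradients, item 1 covers the situation of [1]. There, some components of $E$ form a map $H$ of constant rank, and $E'$ has constant rank on $\{H=0\}$. The Lipschitz function $\sigma_{r+1}$ vanishes on this manifold, so it is $O(\|H(y)\|)$ and hence $O(\|E(y)\|)$.

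In Banach spaces, PLC includes the following situations.

- *Robinson's condition*, $0\in\operatorname{int}(\bar k+AX-K)$. By Robinson's stability theorem ([21]; see [9, Theorem 2.87]), it gives $\operatorname{dist}(x,G^{-1}(K+b))\le\alpha\operatorname{dist}(G(x),K+b)$ for $(x,b)$ near $(\bar x,0)$. Theorem 5.1 below then yields PLC with $\Phi=K$.
- *The rank condition of [8].* Here $K=\{0\}$, there are topological decompositions $X=X_1\oplus\ker A$ and $Y=AX\oplus Y_2$, and $G'(y)X\cap Y_2=\{0\}$ near $\bar x$. If $\pi$ projects onto $AX$ along $Y_2$, take $v=d-(\pi G'(y)|_{X_1})^{-1}\pi G'(y)d$.
- *Affine constraints with closed range and an error bound at $\bar x$.* Take $\Phi=K\cap G(X)$. By the open mapping theorem, each $k\in\Phi$ near $\bar k$ is the image of a point near $\bar x$. Lemma 2.3 gives (1), and we may take $v=d$.

APLC allows an infinite jump of the rank. In a unital Banach algebra, let $G(x)=x^2-x$, $K=\{0\}$, and let $\bar x=p$ be an idempotent. Then $Ad=pdp-(1-p)d(1-p)$. Since $d-A^2d\in\ker A$, condition (1) holds. For $d\in\ker A$, put $v=yd(1-y)+(1-y)dy$. Then $\|v-d\|=O(\|y-p\|)\|d\|$ and

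$$G'(y)v=G(y)\,d\,(1-2y)+(1-2y)\,d\,G(y).$$

So APLC holds with a linear modulus. However, $G'((1+t)p)$ is invertible for small $t\ne0$, while $\ker A$ may be infinite dimensional.

## 5 Applications of PLC and APLC

### 5.1 Characterizations of error bounds

For a closed convex set $\Phi$ with $\bar k\in\Phi\subset K$, let

$$\mathcal B_\rho(\Phi)=\{G(z)-k\mid z\in B(\bar x,\rho),\ k\in\Phi\cap B(\bar k,\rho)\}.$$

These are small right-hand sides $b$ for which $G(x)\in\Phi+b$ is solvable near $\bar x$.

**Theorem 5.1.** *For such a set $\Phi$, the following are equivalent.*

1. *PLC holds at $\bar x$ with $\Phi$.*
2. *There are $\alpha,\rho>0$ such that, for all $x\in B(\bar x,\rho)$ and $b\in\mathcal B_\rho(\Phi)$,*
$$\operatorname{dist}(x,G^{-1}(\Phi+b))\le\alpha\operatorname{dist}(G(x),K+b).$$
3. *There is $\alpha>0$ such that, for all $(y,k)\in X\times\Phi$ near $(\bar x,\bar k)$ and all $d\in X$,*
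$$\operatorname{dist}(d,\mathcal F(y,k))\le\alpha\operatorname{dist}(G'(y)d,T_K(k)).$$

*When they hold, the infimum of the constants $\alpha$ in item 2, or in item 3, equals the infimum of the constants $h$ in (1). Moreover, PLC then holds at every feasible point near $\bar x$.*

*Proof.* $1\Rightarrow2$. Let $b=G(z)-k_0\in\mathcal B_\rho(\Phi)$ and $P=G-b$, so that $P(z)\in\Phi$. If $y\in B(\bar x,8\rho)$ and $\|P(y)-k\|<\delta_0$, then

$$\|k-\bar k\|\le\delta_0+\|G(y)-G(z)\|+\rho .$$

So for small $\rho,\delta_0$, chosen independently of $b$, both (1) and PLC apply to $(y,k)$. In the proof of Theorem 3.1 we can now take $w=G'(y)v$, which makes the left side of (4) zero. Theorem 2.2, applied to $P$, gives item 2 for any $\alpha>h(1+\theta)/(1-\theta)$.

$2\Rightarrow3$. Apply Lemma 2.3 to $P=G-b$ with $b=G(y)-k$. The constant is unchanged.

$3\Rightarrow1$. Taking $y=\bar x$ gives (1) with $h=\alpha$. For $d\in\mathcal F(\bar x,k)$ we have $Ad\in T_K(k)$, and hence

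$$\operatorname{dist}(d,\mathcal F(y,k))\le\alpha\|G'(y)-A\|\,\|d\|.$$

So PLC holds with any $\theta\in(0,1)$ on a suitable neighborhood.

Letting $\theta\downarrow0$ in the first implication now proves the equality of the infima. Finally, feasible points $x$ near $\bar x$ satisfy $G(x)\in\Phi$ by Theorem 3.1, and item 3 remains valid around $(x,G(x))$. $\square$

For finite programs this provides a converse to the error bound theorem of [3].

**Corollary 5.2.** *A finite program satisfies CRSC at $\bar x$ if and only if there are $\alpha,\rho>0$ such that*

$$\operatorname{dist}(x,G^{-1}(K+b))\le\alpha\operatorname{dist}(G(x),K+b)\quad\text{for all }x\in B(\bar x,\rho),\ b\in\mathcal B_\rho(\Phi_-).$$

*Proof.* CRSC gives PLC with $\Phi_-$, so the estimate follows from Theorem 5.1.

Conversely, fix $k=\bar k+tA\bar d\in\Phi_-$ with $t>0$ small. For $y$ near $\bar x$, apply Lemma 2.3 with $\Phi=K$ to $P=G-G(y)+k$. For $d\in N$ we have $Ad\in T_K(k)$, so this gives (13) with $\theta=1/2$. The proof of Theorem 4.2 shows that (13) implies CRSC. $\square$

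For sufficiently smooth equations, APLC is exactly what the unperturbed error bound requires.

**Theorem 5.3.** *Let $K=\{0\}$, and suppose that $\|G'(y)-G'(y')\|\le\mu(\|y-y'\|)$ near $\bar x$ for an Osgood modulus $\mu$. This holds, for instance, if $G'$ is Lipschitz near $\bar x$. Then an error bound holds at $\bar x$ if and only if APLC does.*

*Proof.* Sufficiency is Theorem 3.1. Suppose that the error bound holds with constant $\alpha$. Lemma 2.3 at $\bar x$ gives (1).

For $y$ near $\bar x$, choose $p\in F$ with $\|p-y\|\le2\alpha\|G(y)\|$. For $d\in\ker A$, Lemma 2.3 at $p$ gives $\operatorname{dist}(d,\ker G'(p))\le\alpha\|G'(p)-A\|\|d\|$. So there is $v\in\ker G'(p)$ with $\|v-d\|\le\|d\|/2$. Then

$$\|G'(y)v\|\le\tfrac32\,\mu(2\alpha\|G(y)\|)\,\|d\|,$$

and $t\mapsto\frac32\mu(2\alpha t)$ is an Osgood modulus. $\square$

### 5.2 Approximate KKT sequences

The algorithmic results of [3] rest on passing to the limit in approximate KKT conditions whose multipliers may be unbounded. PLC permits this in every Banach space.

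**Theorem 5.4.** *Let PLC hold at $\bar x$ with $\Phi$ and $h$. Suppose that $x^j\to\bar x$, that $k^j\in\Phi$ with $k^j\to\bar k$, and that $\lambda^j\in Y^*$ satisfy*

$$f'(x^j)+G'(x^j)^*\lambda^j\overset{*}{\rightharpoonup}0,\qquad\gamma_j:=\sup_{u\in K}\langle\lambda^j,u-k^j\rangle\to0 .$$

*Then $\bar x$ is KKT, with a multiplier of norm at most $h\|f'(\bar x)\|$.*

*Proof.* The functionals $\xi_j=G'(x^j)^*\lambda^j$ converge weak\* to $\xi=-f'(\bar x)$. By the uniform boundedness principle, $S=\sup_j\|\xi_j\|$ is finite.

Let $P_j(x)=k^j+G'(x^j)(x-\bar x)$, and fix $a$ larger than the constant in item 3 of Theorem 5.1. For large $j$, that item shows that $P_j$ has controlled infeasibility relative to $\Phi$ and $G'(x^j)$, with constants $a$ and $\theta=0$, on a ball $B(\bar x,8\rho)$ independent of $j$. Here we take $w=G'(x^j)v$.

Apply Theorem 2.2 with $\varepsilon=0$ and $z=\bar x$. For $\|d\|\le\rho$ we obtain $v_j$ with

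$$k^j+G'(x^j)v_j\in\Phi,\qquad\|v_j-d\|\le a\operatorname{dist}(k^j+G'(x^j)d,K)+1/j .$$

Since $\langle\xi_j,v_j\rangle\le\gamma_j$, we have $\langle\xi_j,d\rangle\le\gamma_j+S\|v_j-d\|$. In the limit,

$$\langle\xi,d\rangle\le aS\operatorname{dist}(\bar k+Ad,K)\qquad(\|d\|\le\rho).$$

By (7), $\xi$ is nonpositive on $\mathcal F(\bar x,\bar k)$. Then (1) gives $\langle\xi,d\rangle\le h\|\xi\|\operatorname{dist}(Ad,T_K(\bar k))$ for all $d$, and Lemma 3.2 applies. $\square$

The set $\Phi$ need not be known in order to use this theorem. Given $x^j\to\bar x$, suitable points $k^j$ exist in each of the following cases.

1. $\lambda^j\in N_K(\bar k)$. Take $k^j=\bar k$. For finite programs this is the approximate KKT condition of [3, Definition 3.2].
2. $\lambda^j\in N_K(u^j)$ for points $u^j\in K$ with $\|\lambda^j\|\,\|G(x^j)-u^j\|\to0$. By (8), there are $p^j\in G^{-1}(\Phi)$ with $\|p^j-x^j\|\le2\alpha\operatorname{dist}(G(x^j),K)$. With $k^j=G(p^j)$ we get $\gamma_j=\langle\lambda^j,u^j-k^j\rangle=O(\|\lambda^j\|\,\|G(x^j)-u^j\|)$.

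Theorem 5.4 is false under APLC alone. The equations $x_1=0$, $x_1x_2=0$ satisfy item 1 of Theorem 4.2 at the origin, because $\sigma_2(y)\le|y_1|$. For $f(x)=x_2$, the Lagrangian is stationary at $x^j=(1/j,0)$ with $\lambda^j=(0,-j)$, but the origin is not KKT.

## 6 Conclusion

Once the linearization at the reference point has a Hoffman subset, the CRSC theorem depends only on a gap smaller than one between linearized cones. In this form it holds for $C^1$ maps and closed convex sets in all Banach spaces, and it characterizes a uniform error bound. If only the unperturbed error bound and the existence of multipliers are wanted, the gap condition may fail by a modulus of the residual, and the admissible moduli are exactly the Osgood ones.

The constant positive generator condition of [3] does not imply an error bound, so it lies outside our method. It would be interesting to find a comparably explicit version of it for infinitely many constraints that still implies Abadie's condition.
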